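# Beyond vines: how many pair-copulae can be specified freely?

Claude

*Autonomous unpublished manuscript*

**Keywords:** vine, conditional copula, compatibility, variation independence, checkerboard copula, information, secret sharing.

**Mathematics Subject Classification:** 62H05, 62H20, 62B10, 94A17.

**Abstract**

A regular vine on $n$ variables carries $\binom n2$ conditional pair-copulae, which can be chosen with no joint restrictions. We determine asymptotically how far this number can be raised for distributions with a joint density. If the copulae range over all positive checkerboard copulae, the maximum is $(1-o(1))2^n$, and it never exceeds $2^n-n-1$. The same holds for all absolutely continuous copulae if an arbitrarily small error in total variation is allowed. For copulae with lower semicontinuous densities, such as the nonsingular normal copulae, an explicit set of $3\cdot2^{n-3}$ can be prescribed exactly.

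The number $\binom n2$ remains optimal in another sense. For any larger set, the least information of a realization cannot be bounded by a constant multiple of the total information of the prescribed copulae.

## 1. Introduction

High-dimensional distributions are often specified through bivariate pieces. Each piece is the copula of two variables $X_i,X_j$ given a group $X_K$ of other variables. The method is most useful when the pieces can never contradict each other. A Markov tree provides $n-1$ such pieces. The regular vines of Bedford and Cooke [3] provide $\binom n2$, as many as there are free entries in a correlation matrix. For a joint normal distribution no more are possible, by a count of dimensions. That count says nothing about general distributions.

We show here that the true number is exponential, and we find it to first order. Call a set of triples $(i,j|K)$ *free* for a class of copulae if every assignment of copulae from the class is realized by a joint density. The prescribed copula must be the conditional copula at almost every value of $X_K$. For positive checkerboard copulae, the largest free set has between

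$$\big(1-O((\log n)^{-1/3})\big)2^n\qquad\text{and}\qquad 2^n-n-1$$

members. No bound is placed on the resolution of the checkerboards or on the strength of the dependence. Since these copulae are dense among copula densities, the same sets accept arbitrary copula densities up to any prescribed error in total variation. The upper bound holds for this approximate problem too.

The construction has three ingredients. First, every step density is an exact finite mixture of densities with any given positive checkerboard copula. Second, the label of the mixture component can be stored in the variables $X_K$ so that it is invisible whenever one of them is missing. These two facts allow conditional copulae to be installed one conditioning set at a time. To approach $2^n$ we also need conditioning sets that overlap cyclically. They are handled simultaneously in a configuration that we call a *trellis*.

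Section 2 gives the definitions and Section 3 the upper bound. Section 4 treats the mixtures, and Section 5 proves the main theorem. Section 6 gives a second construction, with $3\cdot 2^{n-3}$ members, which is exact for all lower semicontinuous copula densities. It has 12 members for $n=5$ and 384 for $n=10$, where a regular vine has 10 and 45. Section 7 proves a lower bound on information, showing that the additivity of information on a vine is lost, even up to a constant factor, on every larger set.

Earlier constructions from freely chosen pair-copulae include those of Joe [6], regular vines [2, 3], and pair-copula Bayesian networks [1]. Each couples a pair of variables at most once, and we know of no earlier free set with more than $\binom n2$ members. Bergsma and Rudas [4] study variation independence for marginal log-linear parameters of contingency tables. Those parameters are interactions of all orders rather than pair-copulae. Mroz, Fuchs and Trutschnig [9] show that trivariate copulae with a constant conditional copula are dense in the uniform metric, an earlier sign of how much fine-scale structure can achieve.

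Several tools are borrowed. The upper bound applies Studený's method of deriving conditional independence from linear relations between imsets [10]. Labels are stored by additive secret sharing [7]. Decomposing a density into cubes in order to produce conditional independence appears in Li and El Gamal [8].

## 2. Definitions and preliminaries

Let $N=\{1,\dots,n\}$. All joint distributions have a Lebesgue density $f$. For $A\subseteq N$, the density of $X_A$ is $f_A$, with $f_\emptyset=1$. Copulae are absolutely continuous and are identified with their densities, so the independent copula is $1$.

**Definition 1 (constraint set).** A *constraint* is a triple $e=(i,j|K)$ with $i\ne j$ and $K\subseteq N\setminus\{i,j\}$. We identify $(i,j|K)$ with $(j,i|K)$, transposing any copula attached to it, and write $A_e=K\cup\{i,j\}$. A *specification* on a set $\mathcal E$ of constraints assigns a bivariate copula $c_e$ to each $e\in\mathcal E$.

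Write $c^f_e(\cdot|x_K)$ for the copula of $(X_i,X_j)$ given $X_K=x_K$ under $f$.

**Definition 2 (free, nearly free).**

1. A density $f$ *realizes* a specification if $c_e^f(\cdot|X_K)=c_e$ almost surely for every $e=(i,j|K)\in\mathcal E$.
2. $\mathcal E$ is *free* for a class of copulae if every specification from that class has a realization.
3. $\mathcal E$ is *nearly free* if for every specification and every $\varepsilon>0$ there is a density $f$ with $E\|c_e^f(\cdot|X_K)-c_e\|_1\le\varepsilon$ for all $e\in\mathcal E$.

One-dimensional marginals play no role, since they can be adjusted by increasing transformations without affecting any conditional copula. The constraint set of a regular vine is free for the class of all copula densities [2, 3].

**Definition 3 (two classes of copulae).** A *positive checkerboard copula* of order $m$ on $[0,1]^d$ is a copula that equals a strictly positive constant on each of the $m^d$ cells of the regular grid. The bivariate ones, of all orders, form the class $\mathcal B$. The class $\mathcal L$ consists of the bivariate copula densities with a lower semicontinuous version on $(0,1)^2$.

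The class $\mathcal L$ contains $\mathcal B$ and every copula density that is continuous on the open square, bounded or not. The class $\mathcal B$ is dense in $L^1$ among bivariate copula densities: average over the cells of a fine grid, then mix with a small multiple of $1$.

Let $\phi_{\mathcal B}(n)$ and $\phi_{\mathcal L}(n)$ be the largest sizes of sets that are free for these classes, and let $\phi_*(n)$ be the largest size of a nearly free set. The preceding remarks give

$$\binom n2\le\phi_{\mathcal L}(n)\le\phi_{\mathcal B}(n)\le\phi_*(n).\tag{2.1}$$

A *step function* on $[0,1]^d$ is a function constant on the cells of some finite product grid. Values on cell boundaries are ignored.

## 3. An upper bound for free constraint sets

For $e=(i,j|K)$ define a vector, indexed by the subsets of $N$, by

$$u_e=\delta_{K\cup\{i,j\}}+\delta_K-\delta_{K\cup\{i\}}-\delta_{K\cup\{j\}}.$$

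This is the elementary imset of [10]. For a density $f$ put

$$Y_e=\sum_{A\subseteq N}u_e(A)\log f_A(X_A),\qquad \Delta_e=E\|c_e^f(\cdot|X_K)-1\|_1.$$

Each term in $Y_e$ is almost surely finite. We do not assume that it is integrable.

**Lemma 1.** *Along any sequence of densities, $\Delta_e\to0$ if and only if $Y_e\to0$ in probability.*

**Proof:** By Sklar's theorem, $Y_e=\log c_e^f(U,V|X_K)$, where $(U,V)$ has conditional density $c_e^f(\cdot|X_K)$. Hence

$$E|1-\exp(-Y_e)|\le\Delta_e=2E\big(1-\exp(-Y_e)\big)^+.$$

The inequality gives one implication. The equality gives the other, since its integrand is a bounded continuous function of $Y_e$ that vanishes at zero. □

**Theorem 1.** *If $\mathcal E$ is nearly free, then the vectors $u_e$, $e\in\mathcal E$, are linearly independent. Consequently $\phi_*(n)\le2^n-n-1$.*

**Proof:** Suppose that $u_{e_0}=\sum_{e\ne e_0}\lambda_eu_e$, all constraints being in $\mathcal E$. Then $Y_{e_0}=\sum_{e\neq e_0}\lambda_eY_e$ almost surely under every density. Specify $c_e=1$ for $e\ne e_0$, and any $c_{e_0}\ne1$. Take densities whose errors in Definition 2(3) tend to zero. By Lemma 1, $Y_e\to0$ in probability for all $e\ne e_0$. The same then holds for $e_0$, so $\Delta_{e_0}\to0$. This contradicts $\Delta_{e_0}\to\|c_{e_0}-1\|_1>0$.

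Every $u_e$ is orthogonal to the $n+1$ linearly independent functions $A\mapsto1$ and $A\mapsto\mathbf 1\{v\in A\}$, $v\in N$. This gives the bound. □

## 4. Finite mixtures with a given checkerboard copula

Fix $m\ge2$ and an array $\gamma=(\gamma_r)$ of strictly positive numbers, indexed by $r\in\{1,\dots,m\}^d$.

**Definition 4 (ladder, pattern).** A *ladder* is a sequence $(\alpha_1,\dots,\alpha_m)$ of step probability densities on $[0,1]$, called its *rungs*, such that $\alpha_k$ vanishes outside $[t_{k-1},t_k]$ for some $0=t_0<\dots<t_m=1$. A *$\gamma$-pattern* is a function

$$\lambda\sum_r\gamma_r\prod_{v=1}^d\alpha_{v,r_v}(x_v),\tag{4.1}$$

where $\lambda>0$ and each $(\alpha_{v,1},\dots,\alpha_{v,m})$ is a ladder. The convex cone of finite sums of $\gamma$-patterns, including $0$, is denoted by $\mathcal G$.

If $\gamma$ lists the cell probabilities of a positive checkerboard copula $c$, we also speak of a pattern of $c$. Such a pattern, once normalized, has copula $c$. Indeed, its $v$th marginal is $m^{-1}\sum_k\alpha_{v,k}$, whose distribution function carries $\alpha_{v,k}$ to the uniform density on $[(k-1)/m,k/m]$.

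Two further properties follow directly from (4.1). A marginal of a pattern of $c$ is a pattern of the corresponding marginal of $c$. A pattern rescaled affinely into a smaller box, and extended by zero, is still a pattern.

We shall show that $\mathcal G$ contains every nonnegative step function. The first lemma gives an approximation, and the second absorbs the error.

**Lemma 2.** *Let $h\ge0$ be a step function and $\varepsilon>0$. There is $g\in\mathcal G$, vanishing wherever $h$ does, with $\int g=\int h$ and $\|g-h\|_\infty\le\varepsilon$.*

**Proof:** Assume $h\neq0$. Cut each cell on which $h$ is positive into $m^d$ equal subcells. Subtract the pattern that equals $h\gamma_r/\max\gamma$ on subcell $r$ and vanishes outside the cell. The remainder is a step function between $0$ and $\rho h$, where $\rho=1-\min\gamma/\max\gamma<1$. After $k$ rounds we have $g_k\in\mathcal G$ with $(1-\rho^k)h\le g_k\le h$. Take $g=g_k\int h/\int g_k$ with $k$ large. □

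Let $B=\prod_vB_v$ be one of the $2^d$ boxes whose sides are $[0,\frac12]$ or $[\frac12,1]$. For nonempty $A\subseteq\{1,\dots,d\}$, let $W_{B,A}$ be the space of step functions $\eta(x_A)\mathbf 1_B(x)$ such that $\int_{B_v}\eta\,dx_v=0$ for each $v\in A$.

**Lemma 3.** *Suppose that, for every positive array of dimension less than $d$, all nonnegative step functions of that dimension are finite sums of patterns. Then there is $h_{B,A}\in\mathcal G$ such that $h_{B,A}+w\in\mathcal G$ for every $w\in W_{B,A}$ with $\|w\|_\infty\le1$.*

**Proof:** For $v\in A$ fix a ladder $\beta_v$ whose rung number $k_v$ is uniform on $B_v$. We can take $k_v=1$ for the left half of $[0,1]$ and $k_v=m$ for the right half. Apply the hypothesis to the array obtained from $\gamma$ by fixing $r_A=k_A$. This gives a finite sum

$$\prod_{v\notin A}\mathbf 1_{B_v}(x_v)=\sum_j\lambda_j\sum_{r:\,r_A=k_A}\gamma_r\prod_{v\notin A}\alpha^j_{v,r_v}(x_v).\tag{4.2}$$

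Given step probability densities $\xi_v$ on $B_v$, $v\in A$, let $\beta_v^\xi$ be the ladder obtained by replacing rung $k_v$ with $\xi_v$. Then

$$g_\xi=2^{-\#A}\sum_j\lambda_j\sum_r\gamma_r\prod_{v\in A}\beta^\xi_{v,r_v}(x_v)\prod_{v\notin A}\alpha^j_{v,r_v}(x_v)$$

belongs to $\mathcal G$. Let $h_{B,A}$ be this function when all the $\xi_v$ are uniform.

Now let $w=\eta\mathbf 1_B\in W_{B,A}$ with $|\eta|\le1$. The function $2^{\#A}(1+\eta)$ is a step probability density on $\prod_{v\in A}B_v$. It is a finite mixture of uniform densities on cells, so it equals $E\prod_{v\in A}\xi_v(x_v)$ for a random $\xi$ taking finitely many values. Its marginals on proper subsets of $A$ are uniform. Therefore all terms with $r_A\ne k_A$ cancel in $Eg_\xi-h_{B,A}$. By (4.2), the other terms add up to $w$. Thus $h_{B,A}+w=Eg_\xi\in\mathcal G$. □

**Theorem 2.** *For every positive array $\gamma$, every nonnegative step function is a finite sum of $\gamma$-patterns. In particular, every step density is a finite mixture of step densities having any given positive checkerboard copula.*

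**Proof:** We use induction on $d$. For $d=0$ the patterns are the positive constants. For $d\geq1$ it suffices, by rescaling into cells, to show that $1\in\mathcal G$.

Take the functions $h_{B,A}$ of Lemma 3, and choose $\delta>0$ so that

$$h=1-\delta\sum_{B,A}h_{B,A}\ge0.$$

Apply Lemma 2 to each $h\mathbf 1_B$ and add the results. We obtain $g\in\mathcal G$ such that $h-g$ has integral zero over each $B$ and $\|h-g\|_\infty\le2^{-d}\delta$.

On $B$, let $P_v$ denote averaging in the $v$th variable over $B_v$. The components of the Hoeffding decomposition [5] are

$$w_{B,A}=\prod_{v\in A}(1-P_v)\prod_{v\notin A}P_v\,(h-g),$$

extended by zero outside $B$. They add up to $(h-g)\mathbf 1_B$. The component with $A=\emptyset$ is zero. The others lie in $W_{B,A}$ and are bounded in absolute value by $\delta$. Lemma 3 now gives

$$1=g+\delta\sum_{B,\,A\neq\emptyset}\big(h_{B,A}+w_{B,A}/\delta\big)\in\mathcal G.\qquad\square$$

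## 5. Trellis specifications and the main theorem

Because the mixtures of Theorem 2 are finite, they leave the position of each variable inside a sufficiently short interval unused. We store the mixture labels there.

Let $X$ take values in $[0,1]^n$, and let $S_1,\dots,S_k$ be random *labels* in the cyclic group $\mathbb Z_M$. Suppose that $\mathcal P$ is a finite partition of $[0,1]$ into intervals, and that the joint density $\pi(x,s)$ of $(X,S)$ is constant in $x$ on the cells of $\mathcal P^n$. Assign to each label $S_l$ a nonempty *host* $H_l\subseteq N$.

Cut every interval of $\mathcal P$ into $M^k$ equal pieces, indexed by $\mathbb Z_M^k$. Let $\omega(t)=(\omega_1(t),\dots,\omega_k(t))$ be the index of the piece containing $t$. Define

$$\sigma_l(x)=\sum_{v\in H_l}\omega_l(x_v)\pmod M,\qquad f'(x)=M^k\pi(x,\sigma(x)).$$

**Lemma 4.** *The function $f'$ is a step density. For $A\subseteq N$ put $\Lambda=\{l:H_l\subseteq A\}$, and let $\pi_{A,\Lambda}$ be the joint density of $(X_A,S_\Lambda)$. Then*

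$$f'_A(x_A)=M^{\#\Lambda}\,\pi_{A,\Lambda}\big(x_A,\sigma_\Lambda(x_A)\big).\tag{5.1}$$

**Proof:** Fix $x_A$, and let $x_{N\setminus A}$ be uniform on one cell of $\mathcal P^{N\setminus A}$. The digits $\omega_l(x_v)$ with $v\notin A$ are then independent and uniform. Hence so are the sums $\sigma_l$ with $l\notin\Lambda$, while those with $l\in\Lambda$ are fixed. Averaging over the cell thus sums $\pi$ over the labels outside $\Lambda$ and multiplies it by $M^{\#\Lambda-k}$. Summing over cells, weighted by their volumes, gives (5.1). The case $A=\emptyset$ shows that $\int f'=1$. □

**Definition 5 (trellis).** Let $D\ge2$ and $q\ge1$. Divide a set $J$ of $p=D(q+1)$ variables into groups $V_1,\dots,V_D$. Each $V_s$ consists of a *centre* $i_s$ and $q$ *leaves*. The *trellis* on $J$ is the set of constraints $(i_s,a|K)$ in which $a$ is a leaf of $V_s$ and $K$ consists of one leaf from each of the other groups. A subset of $J$ is *thin* if it contains at most one centre, and at most one leaf from each group.

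A trellis has $Dq^D$ constraints and

$$T=(D+1)(q+1)^D$$

thin sets. Every $A_e$ is thin, as is every subset of a thin set. The ratio $Dq^D/T$ is close to one when $D$ and $q/D$ are large, and this ratio will be the constant in front of $2^n$.

**Example 1.** Take $D=q=2$, with centre $5$ for the leaves $1,2$ and centre $6$ for the leaves $3,4$. The trellis consists of

$$(5,1|3),\ (5,2|3),\ (5,1|4),\ (5,2|4),\ (6,3|1),\ (6,4|1),\ (6,3|2),\ (6,4|2).$$

The leaves of each group serve as conditioning variables for the other group.

**Lemma 5.** *Let $f$ be a step density on $[0,1]^n$. Let $J\subseteq N$ carry a trellis with a specification $(c_e)$ from $\mathcal B$, and let $Z\subseteq N\setminus J$. Assume that $Z\neq\emptyset$ or $f=1$. Then there is a step density $f'$ such that:*

1. *$f'_A=f_A$ whenever $Z\not\subseteq A$;*
2. *for every trellis constraint $e=(i_s,a|K)$, the copula of $(X_{i_s},X_a)$ given $X_{K\cup Z}$ under $f'$ is almost surely $c_e$.*

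**Proof:** Passing to a common multiple, assume that all the $c_e$ have the same order $m\ge2$. For each pair $(s,K)$ occurring in the trellis, form the product

$$c_{s,K}(u)=\prod_{a\in V_s\setminus\{i_s\}}c_{(i_s,a|K)}(u_{i_s},u_a).$$

This is a positive checkerboard copula on $[0,1]^{V_s}$, and its $(i_s,a)$ marginal is $c_{(i_s,a|K)}$. By Theorem 2, for all large $M$ we can write

$$1=\sum_{\ell\in\mathbb Z_M}g_{s,K,\ell},$$

where each term is a pattern of $c_{s,K}$ or is zero.

Let $X$ have density $f$. Choose a partition $\mathcal P_0$ such that $f$ is constant on the cells of $\mathcal P_0^n$. Let $\tau(t)\in[0,1]$ be the relative position of $t$ in its interval of $\mathcal P_0$, and apply $\tau$ to vectors coordinatewise. We introduce two kinds of label.

- The label $S_0$ encodes the cell $Q$ of $\mathcal P_0^J$ containing $X_J$. Its host is $Z$. If $Z=\emptyset$, then $f=1$; in that case take $\mathcal P_0$ trivial and omit $S_0$.
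- Given $X$, the labels $S_{s,K}$ are independent, and $S_{s,K}=\ell$ with probability $g_{s,K,\ell}(\tau(X_{V_s}))$. The host of $S_{s,K}$ is $K\cup Z$.

Refine $\mathcal P_0$ to a finite partition $\mathcal P$ such that every rung of every pattern used, rescaled into any interval of $\mathcal P_0$, is constant on the intervals of $\mathcal P$. Let $f'$ be the density of Lemma 4. All hosts contain $Z$, so (5.1) gives the first assertion.

For the second, fix $e=(i_s,a|K)$ and put $A=A_e\cup Z$. Write $K\cup\{a\}=\{a_1,\dots,a_D\}$ with $a_t\in V_t$, and let $K_t$ be this set with $a_t$ removed. Thus $a_s=a$ and $K_s=K$. The labels whose hosts lie in $A$ are exactly $S_0$, if present, and $S_{t,K_t}$ for $t=1,\dots,D$.

Given $X_Z$ and $Q$, the vector $X_J$ is uniform on $Q$, so its $D$ groups are independent. The joint density of $X_A$ and these labels, at the label values $Q,\ell_1,\dots,\ell_D$, is therefore

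$$b(x_Z,Q)\,\prod_{v\in A_e}\mathbf 1_{Q_v}(x_v)\;g^{\,i_s,a}_{s,K,\ell_s}\big(\tau(x_{i_s}),\tau(x_a)\big)\prod_{t\ne s}g^{\,a_t}_{t,K_t,\ell_t}\big(\tau(x_{a_t})\big)\tag{5.2}$$

for some $b\ge0$. Here superscripts denote marginals.

By (5.1), $f'_A$ is a constant multiple of (5.2) with each label replaced by its digit sum. Fix $x_{K\cup Z}$ with $f'_{K\cup Z}(x_{K\cup Z})>0$. This fixes $Q$ and $\ell_s$. For $t\ne s$, the value $\ell_t$ does not depend on $x_{i_s}$, and it depends on $x_a$ only through $\omega(x_a)$. The conditional density of $(X_{i_s},X_a)$ is thus proportional to

$$g(x_{i_s},x_a)\,\kappa(\omega(x_a)),\tag{5.3}$$

where $\kappa\ge0$ and $g$ is a pattern of $c_e$ whose rungs are constant on the intervals of $\mathcal P$.

The function $\kappa\circ\omega$ has the same mean $\bar\kappa>0$ on every interval of $\mathcal P$. Multiplying each rung in the variable $x_a$ by $(\kappa\circ\omega)/\bar\kappa$ therefore produces another ladder. So (5.3) is a pattern of $c_e$, and the conditional copula is $c_e$. □

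It remains to fit many trellises together.

**Theorem 3.** *Let $D\ge2$, $q\ge1$, $p=D(q+1)\le n$ and $T=(D+1)(q+1)^D$. There is a constraint set on $n$ variables that is free for $\mathcal B$ and has exactly*

$$\frac{Dq^D}{T}\Big(1-(1-T2^{-p})^{\lfloor n/p\rfloor}\Big)\,2^n\tag{5.4}$$

*members. The realizations can be taken to be step densities. Consequently*

$$\big(1-O((\log n)^{-1/3})\big)2^n\le\phi_{\mathcal B}(n)\le\phi_*(n)\le2^n-n-1.$$

**Proof:** Place trellises on disjoint sets $J_1,\dots,J_R\subseteq N$, where $R=\lfloor n/p\rfloor$. Call a pair $(b,Z)$ a *context* if $1\le b\le R$, $Z\subseteq N\setminus J_b$, and none of $Z\cap J_1,\dots,Z\cap J_{b-1}$ is thin. To this context attach the constraints $(i,a|K\cup Z)$, where $(i,a|K)$ runs through the trellis on $J_b$. Let $\mathcal E$ be the set of all these constraints.

Order the contexts by $b$ and then by $\#Z$, breaking ties arbitrarily. We claim that if $(b,Z)$ precedes $(b',Z')$, then

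$$Z'\not\subseteq Z\cup C\quad\text{for every thin }C\subseteq J_b.\tag{5.5}$$

If $b=b'$, the inclusion would give $Z'\subseteq Z$, which the ordering excludes. If $b<b'$, it would make $Z'\cap J_b$ thin, which the definition of a context excludes. This proves (5.5). In particular, different contexts contribute different constraints.

Given a specification from $\mathcal B$, start with $f=1$ and apply Lemma 5 to the contexts in order. Only the first context has $Z=\emptyset$. Each step installs the copulae belonging to its own context. By (5.5), it leaves the marginal on $A_e$ unchanged for every constraint $e$ treated earlier. The final step density therefore realizes the whole specification.

There are $(2^p-T)^{b-1}2^{n-bp}$ contexts with first entry $b$. Summing over $b$ and multiplying by $Dq^D$ gives (5.4).

For large $n$, take $q=D^2$ and let $D$ be the largest integer with $p=D^3+D\le\frac12\log_2n$. Then

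$$\frac{Dq^D}{T}=\frac D{D+1}\Big(\frac{q}{q+1}\Big)^D\ge1-\frac2D,\qquad (1-T2^{-p})^{R}\le\exp(-R/\sqrt n).$$

Since $D$ has order $(\log n)^{1/3}$ and $R$ has order $n/\log n$, the lower bound follows. The other inequalities are (2.1) and Theorem 1. □

**Remark:** No such set can be obtained by enlarging a regular vine. If all the copulae on a regular vine are $1$, the density factorization of [2] makes the variables independent, and every other conditional copula is forced to be $1$. Regular vines are thus maximal under inclusion among sets that are free for $\mathcal B$.

## 6. Lower semicontinuous specifications

We now obtain exact realizations for the class $\mathcal L$. Here the mixture labels are continuous, so we store them in variables that are used only for conditioning.

A *cube* will mean a set $Q=y+2^{-k}[0,1]^d\subseteq[0,1]^d$ with $k$ a nonnegative integer. Let $\nu$ be the measure on cubes given by Lebesgue measure in $y$ and counting measure in $k$. For a density $c$ on $[0,1]^d$, let $c^Q$ be the density of $y+2^{-k}U$, where $U$ has density $c$.

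**Lemma 6.** *Let $h$ and $c$ be probability densities on $(0,1)^d$, with $h$ lower semicontinuous. Then $h=\int c^Q\,\mu(dQ)$ almost everywhere, for some probability measure $\mu\ll\nu$.*

**Proof:** Let $b$ be the average of $c^Q$ over cubes of side $\frac12$, with $y$ uniform on $[0,\frac12]^d$. It is the convolution of an integrable function and a bounded function. So $b$ is continuous on $\mathbb R^d$, and it vanishes outside $(0,1)^d$.

Replace $h$ on each open dyadic cube of level $k$ by its infimum $h_Q$ there. By lower semicontinuity, these step functions increase to $h$ almost everywhere. Choose $k$ so that $\sum_Qh_Q|Q|\ge\frac12\int h$, and subtract

$$\sum_Q h_Q|Q|\,b^Q/\max b$$

from $h$. We have subtracted a continuous function that is at most $h$. The remainder is nonnegative and lower semicontinuous, and its integral is at most $(1-1/(2\max b))\int h$.

Repeating this expresses $h$ as a countable mixture of densities $b^Q$. Each of these is a mixture of densities $c^{Q'}$, with mixing measure absolutely continuous with respect to $\nu$. □

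**Theorem 4.** *Let $V\subseteq N$ have $d\geq2$ elements. For every $K\subseteq N\setminus V$, let $c_K$ be a $d$-dimensional copula density that is lower semicontinuous on $(0,1)^d$. Then there is a joint density under which, for every such $K$, the copula of $X_V$ given $X_K$ is almost surely $c_K$.*

**Proof:** List the subsets of $N\setminus V$ in order of size as $K_0=\emptyset,K_1,\dots,K_r$. By Lemma 6, write

$$c_{K_{t-1}}=\int c_{K_t}^Q\,\mu_t(dQ),\qquad t=1,\dots,r.$$

Put $Q_0=[0,1]^d$. Obtain $Q_t$ by drawing an independent cube from $\mu_t$ and rescaling it into $Q_{t-1}$. Finally draw $X_V$ from $c_{K_r}^{Q_r}$. Backward induction shows that

$$X_V\text{ given }(Q_0,\dots,Q_t)\text{ has density }c_{K_t}^{Q_t}.\tag{6.1}$$

The law of $(X_V,Q_1,\dots,Q_r)$ is absolutely continuous with respect to the product of Lebesgue measure and $\nu^r$.

Any two nonatomic standard probability spaces are isomorphic modulo null sets. Apply this to a probability equivalent to $\nu$, and code each $Q_t$, $t\geq1$, by a point $S_t$ of the circle $\mathbb R/\mathbb Z$. Then $(X_V,S_1,\dots,S_r)$ has a density $\pi$.

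Introduce circle-valued variables $W_{v,t}$, for $v\in K_t$, by giving $(X_V,W)$ the density

$$\pi\Big(x_V,\ \sum_{v\in K_1}w_{v,1},\ \dots,\ \sum_{v\in K_r}w_{v,r}\Big).$$

We identify $S_t$ with the $t$th sum. For $v\notin V$, code the vector $(W_{v,t})_{t:\,v\in K_t}$ as one real variable $X_v$ by an isomorphism preserving Lebesgue measure. The vector $X$ then has a joint density.

Integrating out the variables outside $V\cup K_t$ integrates $\pi$ over exactly those $S_u$ with $K_u\not\subseteq K_t$. The law of $X_V$ given $X_{K_t}$ is therefore its law given $\{Q_u:K_u\subseteq K_t\}$. This collection contains $Q_t$ and no cube of larger index. By (6.1) the conditional density is $c_{K_t}^{Q_t}$, which has copula $c_{K_t}$. □

**Corollary 1.** *For $n\ge3$, the constraints*

$$(1,2|K),\qquad(2,3|K),\qquad(1,3|K\cup\{2\}),\qquad K\subseteq\{4,\dots,n\},$$

*form a set that is free for $\mathcal L$. Hence $3\cdot2^{n-3}\le\phi_{\mathcal L}(n)\le2^n-n-1$.*

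**Proof:** Fix $K$, and let $c,c',c''$ be lower semicontinuous versions of the three prescribed copulae, extended by zero to the boundary of the square. The corresponding vine density is

$$c_K(x)=c(x_1,x_2)\,c'(x_2,x_3)\,c''\big(F(x_1|x_2),G(x_3|x_2)\big),$$

where $F=\int_0^{x_1}c(t,x_2)\,dt$ and $G=\int_0^{x_3}c'(x_2,t)\,dt$. By Theorem 4 with $V=\{1,2,3\}$, it suffices to show that $c_K$ has a lower semicontinuous version.

By Fatou's lemma, $F$ and $\bar F=\int_{x_1}^1c(t,x_2)\,dt$ are lower semicontinuous. Their sum equals $1$ almost everywhere, and is therefore at most $1$ everywhere. The inequality $F\le1-\bar F$ shows that $F$ is continuous wherever the sum equals $1$. The same argument applies to $G$. Hence $c_K$ is lower semicontinuous at almost every point, and so it agrees almost everywhere with its lower semicontinuous envelope. □

**Example 2.** Theorem 4 fails for arbitrary copula densities. Let $C$ be a closed nowhere dense subset of the circle with positive measure, and put $c(u,v)=\mathbf 1_C(u-v)/|C|$. Suppose that a joint density, with uniform marginals, has copula $c$ at $(1,2|\emptyset)$ and copula $1$ at $(1,2|3)$. Given $X_3$, the density of $X_1-X_2$ modulo one is a convolution of two densities. Such a convolution is an increasing limit of continuous functions, so it is positive on some interval. But it must vanish almost everywhere outside $C$, a contradiction.

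## 7. Relative information of a realization

Write $I(f)=\int f\log(f/\prod_vf_v)$ for the information of $f$ relative to the product of its marginals. For a density realizing a specification on a regular vine, the Information Decomposition Theorem of [3] gives

$$I(f)=\sum_eI(c_e).\tag{7.1}$$

Thus weakly dependent pair-copulae need little information. We show that this fails quantitatively as soon as a pair of variables is used twice.

**Theorem 5.** *Suppose that $\mathcal E$ contains $(i,j|K)$ and $(i,j|K')$ with $K\ne K'$. For every $\theta\in(0,1)$ there is a specification from $\mathcal B$ with $\sum_eI(c_e)\le\theta^2$, all of whose realizations satisfy $I(f)\ge\theta/16$.*

**Proof:** To $(i,j|K)$ assign the checkerboard copula $c$ of order two that equals $1+\theta$ on the diagonal cells and $1-\theta$ on the others. To all other constraints assign $1$. Then $\sum_eI(c_e)\le\int(c-1)^2=\theta^2$. The distribution function of $c$ is

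$$uv+\theta\min(u,1-u)\min(v,1-v).$$

Let $f$ be a realization with $I=I(f)<\infty$. Let $G_i$ and $G_j$ be the events that $X_i$ and $X_j$ lie below their medians. Put

$$\alpha=P(G_i|X_K)-\tfrac12,\qquad\beta=P(G_j|X_K)-\tfrac12,$$

and define $\alpha',\beta'$ in the same way using $K'$. The mutual information between two disjoint groups of variables is at most $I$. Pinsker's inequality therefore bounds the second moments of $\alpha,\beta,\alpha',\beta'$ by $I/2$.

Compute $P(G_i\cap G_j)$ by conditioning first on $X_K$ and then on $X_{K'}$. Equating the results and using the Cauchy–Schwarz inequality gives

$$\theta\,E\big[(\tfrac12-|\alpha|)(\tfrac12-|\beta|)\big]=E\alpha'\beta'-E\alpha\beta\le I.$$

Since $|t|/2\le\frac1{16}+t^2$, the product on the left is at least $\frac18-\alpha^2-\beta^2$. Hence $\theta(\frac18-I)\le I$, and $I\ge\theta/16$. □

**Corollary 2.** *Consider constraint sets for which there is a finite constant $\lambda$ such that every specification from $\mathcal B$ has a realization with $I(f)\le\lambda\sum_eI(c_e)$. The largest such set on $n$ variables has exactly $\binom n2$ members.*

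**Proof:** Regular vines qualify, with $\lambda=1$, by (7.1). Any larger set uses some pair twice, and Theorem 5 excludes it on letting $\theta\to0$. □

## 8. Conclusions

For joint densities, freedom from compatibility conditions allows $(1-o(1))2^n$ conditional pair-copulae and no more. This holds exactly for positive checkerboard copulae, and up to arbitrarily small error for all copula densities. The limit $\binom n2$ reappears when the information of the joint distribution must be bounded by a constant multiple of that of its pair-copulae.

The densities constructed here oscillate on fine scales and may vanish on sets of positive measure. We make no claim that they can be sampled as quickly as vine distributions. For exact realization of all lower semicontinuous copulae, we have placed $\phi_{\mathcal L}(n)/2^n$ between $3/8$ and $1$. Whether this ratio tends to $1$ remains open.
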